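\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Quantitative isoperimetry: a short proof]{A short proof of the quantitative
isoperimetric inequality for symmetric log-convex probability measures on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note gives a short proof of the quantitative isoperimetric inequality of Feo,
Posteraro and Roberto for symmetric log-convex probability measures on the line.
We discard all the boundary points of a set except at most two, adjacent to the
origin, and apply the tangent line inequality to the convex function
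$J=f\circ F^{-1}$, where $f$ is the density and $F$ the distribution function.
When $J$ is of class $C^2$ on $(0,\frac12)$ and $J''$ is bounded below by a positive
constant on $[\frac p2,\frac12)$, this yields both of their deficit estimates for sets
of measure $p\le\frac12$, with constants at least as good. The second estimate concerns
sets that do not contain the origin, in the measure-theoretic sense. It is uniform in
$p$ when $J'$ is concave, and two further assumptions of the original statement turn
out to be unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

An isoperimetric inequality identifies the sets of least perimeter among those of
given measure. A quantitative version bounds the excess of perimeter of a set $E$,
its \emph{deficit} $\delta(E)$, from below in terms of its \emph{asymmetry}
$\lambda(E)$, the measure of its symmetric difference with the nearest minimizer.

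For the Gaussian measure, half-spaces are minimizers \cite{Borell,ST}, and a
quantitative inequality was proved by Cianchi, Fusco, Maggi and Pratelli \cite{CFMP}.
In dimension one their method is to slide intervals along the line so that the
perimeter decreases. De Castro \cite{deCastro} extended it to all symmetric
log-concave measures on the line.

\medskip

We are concerned here with probability measures whose density $f$ is even, with
$\log f$ convex on each side of the origin. Their isoperimetric problem was solved by
Bobkov and Houdr\'e \cite[Section 13]{BH}. The union of two symmetric tails is a
minimizer if its measure $p$ is at most $\frac12$, and a centred interval is a minimizer
if $p\ge\frac12$. Let $F$ be the distribution function and $J=f\circ F^{-1}$.
For strictly log-convex measures with $J\in C^2(0,\frac12)$ and $J''$ bounded away from
zero on each interval $[t,\frac12)$, $t>0$, Feo, Posteraro and Roberto
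\cite[Theorem 4.7]{FPR} proved that sets of measure $p\le\frac12$ and asymmetry
$\lambda$ satisfy
\begin{equation}\label{eq:intro}
\delta(E)\ge c(p)\left[(1-\lambda)^2+(1-2p)\right]\lambda^2 .
\end{equation}
They showed that the factor in brackets is needed, because the minimizers change shape
at $p=\frac12$. For sets not containing the origin they also obtained
$\delta(E)\ge c'\lambda^2$ with $c'$ independent of $p$, assuming in addition that $J'$
is concave, that $J'(0^+)=0$ and that $J$ satisfies a $\nabla_2$-condition. The
condition on the origin has to be read modulo null sets; see Remark~\ref{rem:main}(b).

The proof in \cite{FPR}, the only one we know of, also slides intervals. It reduces $E$
to a union of at most five intervals, then to seven families of sets by an enumeration
of cases, then to four, whose deficits are estimated one by one in several ranges of
$(p,\lambda)$. The second estimate relies on a further comparison between these sets.

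Our aim is to prove both estimates (Theorem~\ref{thm:main}) without moving or
classifying any set. Either $E$ or its complement misses an interval around the origin
whose finite endpoints are boundary points of $E$. If $s$ and $t$ are the masses to the
left and to the right of this interval, the perimeter of $E$ is at least $J(s)+J(t)$.
We then compare $J$ with its tangent line at $p/2$. The linear term gives the
isoperimetric inequality (Section~\ref{sec:iso}), and the remainder controls the
asymmetry (Section~\ref{sec:quant}). The argument uses only one-variable calculus.
It does not need strict log-convexity, the condition $J'(0^+)=0$ or the
$\nabla_2$-condition.

\medskip

Comparisons of this kind are familiar in non-quantitative isoperimetric problems on the
line. Rosales, Ca\~nete, Bayle and Morgan \cite[Theorem 4.3]{RCBM} treat unimodal
densities by asking whether the closure of the set contains a mode. Csat\'o
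\cite[Proposition 1]{Csato} works with the two outermost boundary points for a power
weight. Brandolini, Chiacchio and Trombetti \cite[Lemma 5.5]{BCT} use the boundary-free
interval containing the origin, as we do, for a weight on $(-1,1)$. The point of this
note is that the two endpoints of that interval already retain enough information on
the asymmetry to give \eqref{eq:intro}. For a recent direct proof of the Euclidean
quantitative inequality, by a different method, see \cite{HL}.

\section{Log-convex measures: notation and basic facts}\label{sec:basic}

This section fixes the setting and records two standard facts, with their proofs.

\begin{definition}
A probability measure $\mu$ on $\mathbb R$ is \emph{symmetric log-convex} if it has an
even, positive, continuous density $f$ such that $\log f$ is convex on $(-\infty,0)$.
It is \emph{strictly} log-convex if this convexity is strict.
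\end{definition}

From now on $\mu$ is symmetric log-convex.\footnote{The measures studied in \cite{FPR}
are the strictly log-convex ones. One may also allow $f(0)=f(0^\pm)=+\infty$. The origin
is then not a boundary point of any set of finite perimeter, so the numbers $s,t$ below
are less than $\frac12$ and the proofs are unchanged.}
We write $F(x)=\mu((-\infty,x])$, we agree that $f(\pm\infty)=0$, $F(-\infty)=0$ and
$F(+\infty)=1$, and we set
\[
J(t)=f(F^{-1}(t)),\qquad 0\le t\le 1 .
\]
Since $f$ is even, $J(1-t)=J(t)$. For instance, $f(x)=\frac12(1+|x|)^{-2}$ gives
$J(t)=2t^2$ on $[0,\frac12]$. Derivatives of convex functions are taken from the right.
The first fact is the log-convex counterpart of \cite[Proposition A.1]{Bobkov}, and is
stated in \cite[Proposition 2.2]{FPR}.

\begin{lemma}\label{lem:J}
The function $J$ is continuous and convex on $[0,\frac12]$, and $J'>0$ on
$(0,\frac12)$. It is strictly convex there if $\mu$ is strictly log-convex.
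\end{lemma}

\begin{proof}
On $(-\infty,0)$ the function $f$ is convex and integrable, so it tends to $0$ at
$-\infty$. Hence $J$ is continuous on $[0,\frac12]$. It is locally Lipschitz on
$(0,\frac12)$, and $J'(F(x))=(\log f)'(x)$ is non-decreasing in $x<0$ (increasing in the
strict case). This gives the convexity, and then $J'(t)\ge J(t)/t>0$ since $J(0)=0$.
\end{proof}

The \emph{essential boundary} $\partial^ME$ of a Borel set $E$ consists of the points at
which $E$ has neither Lebesgue density $0$ nor Lebesgue density $1$. The
\emph{perimeter} of $E$ is
\[
P(E)=\sum_{x\in\partial^ME}f(x)=P(E^c).
\]

\begin{lemma}\label{lem:const}
If an open interval $I$ does not meet $\partial^ME$, then $E\cap I$ or $E^c\cap I$ is a
null set.
\end{lemma}

\begin{proof}
At each point of $I$ the density of $E$ is $0$ or $1$, so
$x\mapsto\int_0^x\mathbf 1_E(y)\,dy$ is differentiable there, with derivative $0$ or $1$.
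By Darboux's theorem this derivative is constant on $I$.
\end{proof}

\section{The isoperimetric inequality}\label{sec:iso}

Here we prove the isoperimetric inequality with a remainder term. Null sets are trivial
and complementation preserves the perimeter, so we consider sets of measure
$p\in(0,\frac12]$. The two symmetric tails
\[
T_p=(-\infty,-\beta_p)\cup(\beta_p,+\infty),\qquad \beta_p=-F^{-1}(p/2),
\]
have measure $p$ and perimeter $2J(p/2)$. The \emph{deficit} of a set $E$ of measure $p$ is
\[
\delta(E)=P(E)-2J(p/2).
\]

\subsection{The boundary points adjacent to the origin}

The next lemma is all the geometry that we need.

\begin{lemma}\label{lem:gap}
Let $P(E)<\infty$. There are a set $A\in\{E,E^c\}$ and an interval $(a,b)$, with
$-\infty\le a\le0\le b\le+\infty$, such that
\[
\mu(A\cap(a,b))=0\qquad\text{and}\qquad P(E)\ge f(a)+f(b).
\]
If the origin is not a point of density $1$ of $E$, one can take $A=E$.
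\end{lemma}

\begin{proof}
As $f$ is positive and continuous, $\partial^ME$ is locally finite. It cuts the line into
open intervals, and by Lemma~\ref{lem:const} either $E$ or $E^c$ is null in each of them.
One or two of these intervals have the origin in their closure. Let $(a,b)$ be one of
them, and let $A$ be the set which is null in it. The finite endpoints of $(a,b)$ are
distinct points of $\partial^ME$, whence the bound on $P(E)$. If no choice of $(a,b)$
gives $A=E$, then $E^c$ is null near the origin, which is then a point of density $1$
of $E$.
\end{proof}

\subsection{The tangent line inequality}

Let $R_p$ measure the height of $J$ above its tangent line at $p/2$:
\[
R_p(r)=J\Big(\frac p2+r\Big)-J\Big(\frac p2\Big)-J'\Big(\frac p2\Big)r,
\qquad 0\le r\le\frac{1-p}2 .
\]
By Lemma~\ref{lem:J}, $R_p$ is convex and non-decreasing, and $R_p(0)=0$.

\begin{proposition}\label{prop:key}
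Let $E$ have measure $p\in(0,\frac12]$ and finite perimeter, and let $A$ be as in
Lemma~\ref{lem:gap}. Then
\begin{equation}\label{eq:key}
\delta(E)\ge J'\Big(\frac p2\Big)\big(\mu(A)-p\big)
+2R_p\Big(\frac{\mu(A\setminus T_p)}2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $s=F(a)$ and $t=1-F(b)$. Both lie in $[0,\frac12]$, and $P(E)\ge J(s)+J(t)$. Up to a
null set, $A$ is contained in $(-\infty,a)\cup(b,+\infty)$. Therefore, writing
$x_+=\max(x,0)$,
\begin{equation}\label{eq:mass}
\mu(A)\le s+t,\qquad
\mu(A\setminus T_p)\le\Big(s-\frac p2\Big)_++\Big(t-\frac p2\Big)_+ .
\end{equation}
For every $u\in[0,\frac12]$ we have
\[
J(u)-J\Big(\frac p2\Big)\ge J'\Big(\frac p2\Big)\Big(u-\frac p2\Big)
+R_p\Big(\Big(u-\frac p2\Big)_+\Big).
\]
This is an identity for $u\ge p/2$, and the tangent line inequality for $u<p/2$.
Adding the instances $u=s$ and $u=t$ and using the convexity of $R_p$, we get
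\[
\delta(E)\ge J'\Big(\frac p2\Big)(s+t-p)
+2R_p\Big(\frac{(s-\frac p2)_++(t-\frac p2)_+}2\Big).
\]
Since $J'(p/2)>0$ and $R_p$ is non-decreasing, \eqref{eq:mass} gives \eqref{eq:key}.
\end{proof}

As a first consequence we recover the isoperimetric inequality of \cite{BH}, with the
equality cases of \cite[Theorem 3.12]{FPR}.

\begin{corollary}
If $\mu(E)=p\in(0,\frac12]$, then $P(E)\ge P(T_p)$. When $\mu$ is strictly log-convex,
equality holds exactly when, up to a null set, $E=T_p$, or $p=\frac12$ and $E=T_p^c$.
\end{corollary}

\begin{proof}
We may assume $P(E)<\infty$. As $\mu(A)\in\{p,1-p\}$, both terms on the right of
\eqref{eq:key} are non-negative. In the strict case $R_p(r)>0$ for $r>0$, so
$\delta(E)=0$ forces $\mu(A)=p$ and $\mu(A\setminus T_p)=0$. Thus $A=T_p$ up to a null
set. The converse is clear.
\end{proof}

\section{The quantitative inequality}\label{sec:quant}

It remains to express the right-hand side of \eqref{eq:key} through the asymmetry.
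As in \cite{FPR}, the \emph{asymmetry} of a set $E$ of measure $p\in(0,\frac12]$ is
\[
\lambda(E)=
\begin{cases}
\mu(E\triangle T_p)&\text{if }p<\frac12,\\[2pt]
\min\{\mu(E\triangle T_p),\ \mu(E^c\triangle T_p)\}&\text{if }p=\frac12 .
\end{cases}
\]
Note that $0\le\lambda(E)\le2p\le1$.

\subsection{Lower bounds on the deficit}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be symmetric log-convex with $J\in C^2(0,\frac12)$. Let $p\in(0,\frac12]$, and
assume that $M(p):=\inf_{[p/2,1/2)}J''>0$. Let $E$ be a Borel set of measure $p$ and
asymmetry $\lambda$.
\begin{itemize}
\item[(i)] One has
\[
\delta(E)\ge c\left[(1-\lambda)^2+(1-2p)\right]\lambda^2,
\qquad c=\min\Big\{J'\Big(\frac p2\Big),\frac{M(p)}{32}\Big\}>0 .
\]
\item[(ii)] If the origin is not a point of density $1$ of $E$, then
$\delta(E)\ge\frac1{16}M(p)\lambda^2$. In particular, if moreover $J'$ is concave on
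$(0,\frac12)$, then
\[
\delta(E)\ge c'\lambda^2,\qquad c'=\frac{J''(1/2^-)}{16}>0,
\]
and $c'$ does not depend on $p$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
We compare this statement with \cite[Theorem 4.7]{FPR}.
\begin{itemize}
\item[(a)] The constant given there for (i) is a minimum of five terms, two of which are
$J'(p/2)/4$ and $M(p)/32$, so it does not exceed our $c$. The constant given there for
(ii) is $\varepsilon J''(1/2^-)/32$, where $\varepsilon\in(0,1)$ comes from the
$\nabla_2$-condition $J(x)\ge(2+\varepsilon)J(x/2)$. It is smaller than our $c'$.

\item[(b)] In \cite{FPR} the hypothesis of (ii) is written $0\notin E$, and the proofs
identify a set of finite perimeter with its representative as a union of separated open
intervals. That representative is the set of points of density $1$, so the hypothesis
is the same as ours. It cannot be applied to an arbitrary representative. Indeed, a
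centred interval of measure $p<\frac12$ with the origin removed has $\lambda=2p$, while
its deficit $2J(\frac{1-p}2)-2J(\frac p2)$ tends to $0$ as $p\to\frac12$.

\item[(c)] Sets of measure larger than $\frac12$ are covered by applying the theorem to
their complements.

\item[(d)] The smoothness of $J$ enters only in the last paragraph of the proof. The
alternative \eqref{eq:case1}--\eqref{eq:case2} holds for every symmetric log-convex
measure.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $P(E)<\infty$. Let $A$ be given by Lemma~\ref{lem:gap}, with $A=E$ under
the hypothesis of (ii).

Suppose first that $A=E$ or $p=\frac12$. Then $\mu(A)=p=\mu(T_p)$, so
$\mu(A\setminus T_p)=\frac12\mu(A\triangle T_p)\ge\frac\lambda2$, and \eqref{eq:key} gives
\begin{equation}\label{eq:case1}
\delta(E)\ge2R_p\Big(\frac\lambda4\Big).
\end{equation}
Otherwise $A=E^c$ and $p<\frac12$. Then $\mu(A)=1-p$ and
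\[
\mu(A\setminus T_p)=1-\mu(E\cup T_p)=1-p-\frac\lambda2\ge\frac{1-\lambda}2,
\]
so \eqref{eq:key} gives
\begin{equation}\label{eq:case2}
\delta(E)\ge J'\Big(\frac p2\Big)(1-2p)+2R_p\Big(\frac{1-\lambda}4\Big).
\end{equation}

By Taylor's formula, $R_p(r)\ge\frac12M(p)r^2$. Hence, according to the case,
\[
\delta(E)\ge\frac{M(p)}{16}\lambda^2
\qquad\text{or}\qquad
\delta(E)\ge J'\Big(\frac p2\Big)(1-2p)+\frac{M(p)}{16}(1-\lambda)^2 .
\]
The first bound implies (i) because $(1-\lambda)^2+(1-2p)\le2$, and the second implies
(i) because $\lambda\le1$. Under the hypothesis of (ii) the first bound holds. Finally,
if $J'$ is concave, then $J''$ is non-increasing and $M(p)=J''(1/2^-)$.
\end{proof}

\subsection{Sharpness}

For completeness we check, under the assumptions of Theorem~\ref{thm:main}, that the
bounds have the right order for $\lambda$ near $0$ and near $1$. This was observed in
\cite{FPR}, and the examples are, up to reflection, the sets called $E_2$ and $E_3$ there.

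For $0<h<p/2$, let $E=F^{-1}\big((0,\frac p2+h)\cup(1-\frac p2+h,1)\big)$. This set has
measure $p$ and asymmetry $\lambda=2h$, and it avoids a neighbourhood of the origin.
As $h\to0$,
\[
\delta(E)=J\Big(\frac p2+h\Big)+J\Big(\frac p2-h\Big)-2J\Big(\frac p2\Big)
=\frac14J''\Big(\frac p2\Big)\lambda^2+o(\lambda^2).
\]
So the exponent $2$ cannot be lowered in (i) or (ii), and the example $J(t)=2t^2$ shows
that the numerical constant in (ii) is within a factor $4$ of the best one.

Next let $p<\frac12$ and $\frac34\le\lambda\le2p$. Put $h=\frac{1-\lambda}2$ and
$q=\frac{1-p}2$. The interval $E=F^{-1}\big((q+h,1-q+h)\big)$ has measure $p$ and meets
$T_p$ in a set of measure $p-\frac\lambda2$, so its asymmetry is $\lambda$. If $K$ bounds
both $J'$ and $J''$ on $[\frac18,\frac7{16}]$, then
\begin{align*}
\delta(E)&=\big[J(q+h)+J(q-h)-2J(q)\big]+2\big[J(q)-J(p/2)\big]\\
&\le K\Big[\frac{(1-\lambda)^2}4+(1-2p)\Big].
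\end{align*}
Thus the factor in brackets in (i) has the correct order in this range.

\end{document}
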